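# A short proof for constrained minimum spanning trees with edge lengths 0, 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract** The constrained minimum spanning tree (CMST) problem asks for a lightest spanning tree among those of total length at most $L$. For graphs with $n$ vertices and $m$ edges, Yao and Guo (2020) stated that it can be solved exactly in time $O(mn^2)$ when the edge lengths lie in $\{0,1\}$, and in time $O(m^2n^2)$ when they lie in $\{0,1,2\}$. We give a short, self-contained proof of both results, with the bound $O(mn^2)$ in both cases. Its only combinatorial tool is the exchange of one pair of edges between two spanning trees. We also show that the printed algorithm of Yao and Guo for lengths in $\{0,1,2\}$ can miss the optimum, and that our proof applies to both of their algorithms after small repairs.

**Keywords** Constrained minimum spanning tree · Symmetric exchange · Lagrangian relaxation · Parity

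## 1 Introduction

A link in a communication network usually has both a price and a delay. A designer who must connect all the nodes cheaply, while keeping the total delay within a budget, faces the following problem.

**Definition 1** (*CMST*) An instance consists of a connected undirected graph $G=(V,E)$, weights $w:E\to\mathbb Z_{\ge0}$, lengths $l:E\to\mathbb Z_{\ge0}$ and a bound $L\in\mathbb Z_{\ge0}$. A spanning tree $T$ is *feasible* if $l(T)=\sum_{e\in T}l(e)\le L$. The task is to find a feasible tree of minimum weight $w(T)$, or to report that no tree is feasible.

A nonintegral bound may be rounded down, and a disconnected graph may be rejected at once. We write $n=|V|\ge2$ and $m=|E|$, and we count arithmetic operations at unit cost.

### 1.1 Related works

Aggarwal et al. (1982) proved that CMST is NP-hard. Ravi and Goemans (1996) obtained a bicriteria approximation scheme from the Lagrangian costs $w+\lambda l$, by moving between adjacent minimum cost trees until the length crosses $L$. We take from them the idea of two adjacent minimum cost trees lying on opposite sides of the bound.

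For lengths in $\{0,1\}$, the problem amounts to finding a lightest tree with a prescribed number of edges of one colour. Gabow and Tarjan (1984) and Gusfield (1984) solved this for all matroids, and the correctness of repeatedly making a cheapest swap is classical. Recent treatments include Gorski et al. (2021) and Ma et al. (2026). We claim no novelty for this case.

For lengths in $\{0,1,2\}$, one can obtain a polynomial algorithm by trying all possible numbers of edges of each length. Each choice gives a weighted intersection problem for a graphic matroid and a partition matroid (see Brezovec et al. 1988), so this route rests on the theory of matroid intersection. Yao and Guo (2020) proposed a direct local search, which is the subject of their Theorems 1 and 3. Their analysis uses three types of "bicameral" replacements, a potential defined by the unknown optimum, a matching between two trees, and case distinctions on ratios of sums.

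Our argument is also related to work on congruence constraints (Liu and Xu 2024). Hörsch et al. (2024) showed that if some matroid base avoids a given forbidden group label, then a cheapest such base lies within one exchange of any cheapest base. Liu et al. (2026) extended this to $k$ forbidden labels and $k$ exchanges, using the Kemperman–Scherk theorem. The first step of our Lemma 3 is the parity case of these results, which we reprove in a few lines.

### 1.2 Our results

1. We prove that CMST with lengths in $\{0,1,2\}$ can be solved exactly in time $O(mn^2)$. The proof needs no potential, no matching between trees and no matroid intersection. The step that we believe to be new is to relax the condition "length exactly $L$" to a parity condition, and then to recover the exact length by one further exchange (Lemma 3).
2. We show on a triangle that Algorithm 2 of Yao and Guo is incorrect as printed. We then prove that, with the repairs listed in Sect. 5, both of their algorithms have the guarantees they claim.

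### 1.3 Organization

Section 2 recalls the exchange property of trees. Section 3 gives the algorithm and treats lengths 0 and 1, and Sect. 4 adds length 2. Section 5 returns to the algorithms of Yao and Guo, and Sect. 6 concludes.

## 2 Symmetric edge replacement

A *tree* always means the edge set of a spanning tree of $G$. The *distance* between trees $X$ and $Y$ is $|X\setminus Y|=|Y\setminus X|$, and trees at distance 1 are *neighbours*. Given costs $c:E\to\mathbb R$, a tree is *$c$-minimum* if no tree has smaller total cost. The two facts in this section are standard (see Brualdi 1969 for the first), and we include their proofs.

**Lemma 1** *Let $X,Y$ be trees and let $x\in X\setminus Y$. There is an edge $y\in Y\setminus X$ such that $X'=X-x+y$ and $Y'=Y-y+x$ are trees. For every $c:E\to\mathbb R$,*
$$c(X')+c(Y')=c(X)+c(Y).\tag{1}$$
*In particular, if $Y$ is $c$-minimum, then both $X'$ and $Y'$ cost at most $c(X)$.*

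*Proof* The path in $Y$ between the ends of $x$ contains an edge $y$ joining the two components of $X-x$. The only edge of $X$ joining them is $x\notin Y$, so $y\notin X$. Since $y$ reconnects $X-x$ and lies on the cycle of $Y+x$, both $X'$ and $Y'$ are trees. Equation (1) is immediate. If $Y$ is $c$-minimum, each term on its left side is at least $c(Y)$, so the other is at most $c(X)$. □

**Corollary 1** *A tree $X$ with no neighbour of smaller cost is $c$-minimum.*

*Proof* Let $Y$ be a $c$-minimum tree closest to $X$. If $Y\ne X$, apply Lemma 1. We have $c(X')\ge c(X)$, so (1) gives $c(Y')\le c(Y)$. But $Y'$ is closer to $X$ than $Y$ is, a contradiction. □

## 3 An exact algorithm for lengths 0 and 1

### 3.1 The algorithm

We start from a lightest tree and repeatedly shorten it at the lowest price per unit of length. For a neighbour $N$ of $A$ with $l(N)<l(A)$, this price is
$$\rho(A,N)=\frac{w(N)-w(A)}{l(A)-l(N)}.$$
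Line 5 below will matter only in Sect. 4.

**Algorithm 1**

**Input:** An instance of CMST with lengths in $\{0,1,2\}$.
**Output:** An optimal tree, or "infeasible".

```
1: Let A be a w-minimum tree.
2: While l(A) > L do
3:     If A has no shorter neighbour, return "infeasible".
4:     Let B be a shorter neighbour of A minimizing ρ(A,B).
5:     If l(B) < L, return a lightest feasible tree among
           the neighbours of A and the neighbours of B.
6:     Set A := B.
7: Return A.
```

All ties are broken arbitrarily.

**Theorem 1** *If all lengths lie in $\{0,1\}$, Algorithm 1 solves CMST in time $O(mn^2)$.*

The time bound holds for lengths in $\{0,1,2\}$ as well. Line 1 takes time $O(m+n^2)$ (Prim 1957). There are $O(n)$ iterations, because the nonnegative integer $l(A)\le 2(n-1)$ decreases at every execution of line 6. The neighbours of a tree, with their weights and lengths, can be scanned in time $O(mn)$ by following the tree path between the ends of each non-tree edge. Each iteration needs a constant number of such scans.

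### 3.2 Proof of Theorem 1

For $\lambda\ge0$ put $c_\lambda=w+\lambda l$. Since $w=c_\lambda-\lambda l$, any two trees $U,T$ satisfy
$$c_\lambda(U)\le c_\lambda(T)\ \text{ and }\ l(U)\ge l(T)\quad\Longrightarrow\quad w(U)\le w(T).\tag{2}$$
The next lemma and its corollary use no restriction on the edge lengths.

**Lemma 2** *After each execution of line 4, the number $\mu=\rho(A,B)$ is nonnegative, and both $A$ and $B$ are $c_\mu$-minimum.*

*Proof* The tree $A$ is $c_\lambda$-minimum for some $\lambda\ge0$. This holds with $\lambda=0$ in the first iteration, and by induction in later ones. From $c_\lambda(B)\ge c_\lambda(A)$ we get $\mu\ge\lambda$.

Let $N$ be a neighbour of $A$. If $l(N)<l(A)$, then $\rho(A,N)\ge\mu$, which says that $c_\mu(N)\ge c_\mu(A)$. If $l(N)\ge l(A)$, then
$$c_\mu(N)-c_\mu(A)\ \ge\ c_\lambda(N)-c_\lambda(A)\ \ge\ 0.$$
By Corollary 1, $A$ is $c_\mu$-minimum. So is $B$, since $c_\mu(B)=c_\mu(A)$ by the definition of $\mu$. □

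**Corollary 2** *Any answer returned in line 3 or line 7 is correct.*

*Proof* In line 3, Corollary 1 with $c=l$ shows that every tree has length at least $l(A)>L$.

In line 7, the tree $A$ is feasible. If the loop was never entered, $A$ is a lightest tree. Otherwise the test in line 5 failed in the last iteration, so $l(A)=L$, and $A$ is $c_\mu$-minimum for some $\mu\ge0$ by Lemma 2. By (2), no feasible tree is lighter. □

When all lengths lie in $\{0,1\}$, line 4 always gives $l(B)=l(A)-1\ge L$. Hence line 5 never returns, and Theorem 1 follows. □

## 4 Extension to lengths 0, 1 and 2

### 4.1 The last replacement

With edges of length 2, the descent may jump from length $L+1$ to length $L-1$. The optimum may then have the length $L$ that was skipped. We show that line 5 still finds it.

**Theorem 2** *If all lengths lie in $\{0,1,2\}$, Algorithm 1 returns an optimal tree, or correctly reports infeasibility, in time $O(mn^2)$.*

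### 4.2 Proof of Theorem 2

**Lemma 3** *Let all lengths lie in $\{0,1,2\}$ and let $c:E\to\mathbb R$. Let $A,B$ be neighbouring $c$-minimum trees with $l(A)=L+1$ and $l(B)=L-1$. For every tree $T$ of length $L$, some neighbour $U$ of $A$ or of $B$ satisfies $l(U)=L$ and $c(U)\le c(T)$.*

*Proof* **Step 1: the right parity.** Call a tree *good* if it costs at most $c(T)$ and its length is congruent to $L$ modulo 2. Thus $T$ is good and $A$ is not. Choose a good tree $X$ at minimum distance $d\ge1$ from $A$.

Lemma 1, applied to $X$ and $A$, gives two trees of cost at most $c(X)$, at distances $d-1$ and $1$ from $A$. Their lengths add up to the odd number $l(X)+l(A)$, so one of them is good. By minimality, $d=1$.

Write $X=A-e+f$. The number $l(f)-l(e)$ is odd, so it equals $\pm1$. If it equals $-1$, take $U=X$. We may therefore assume that it equals $1$, so that $l(X)=L+2$ and $l(e)\le1$.

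**Step 2: the right length.** Write $B=A-a+b$, where necessarily $l(a)=2$ and $l(b)=0$. Since $a\ne e$, we have $a\in X\setminus B$. Also $B\setminus X\subseteq\{b,e\}$. Lemma 1, applied to $X$, $B$ and the edge $a$, gives $y\in\{b,e\}$ and two trees
$$X-a+y\ \text{ of length } L+l(y),\qquad B-y+a\ \text{ of length } L+1-l(y).$$
Both cost at most $c(X)\le c(T)$. Both are within distance 1 of $B$, because $X$ is within distance 2 of $B$. Since $l(y)\in\{0,1\}$, one of them has length $L$. That tree differs from $B$, so it is the required neighbour $U$. □

*Proof of Theorem 2* The running time was bounded in Sect. 3.1. By Corollary 2, only a return in line 5 remains to be checked. There $l(A)>L>l(B)$ and $l(A)-l(B)\le2$, so $l(A)=L+1$ and $l(B)=L-1$. By Lemma 2, both trees are $c_\mu$-minimum for some $\mu\ge0$.

Let $T$ be an optimal tree, which exists because $B$ is feasible. If $l(T)\le L-1$, put $U=B$. If $l(T)=L$, take $U$ from Lemma 3 with $c=c_\mu$. In both cases $U$ is a feasible tree examined in line 5, and (2) gives $w(U)\le w(T)$. □

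## 5 Comparison with the algorithms of Yao and Guo

The proofs of Theorems 1 and 2 are complete. Since Yao and Guo (2020) phrase their theorems in terms of particular algorithms, we now show that the same argument covers those algorithms.

Their algorithms also start from a lightest tree and run while the current tree $A$ is too long. For a replacement in $A$, let $\Delta l$ and $\Delta w$ be the changes in length and weight. They compute
$$r_1=\min\Big\{\frac{\Delta l}{\Delta w}:\Delta l<0<\Delta w\Big\},\qquad r_2=\max\Big\{\frac{\Delta l}{\Delta w}:\Delta w<0<\Delta l\Big\}.$$
They select a replacement attaining $r_2$ if $r_1<r_2$, and one attaining $r_1$ otherwise.

If the selected replacement would lead from length $L+1$ to a tree $B$ of length $L-1$, their Algorithm 2 ends with a final search instead. This search returns a lightest tree among those reached from $A$ by one replacement with $\Delta l=-1$, or by one with $\Delta l=-2$ followed by one with $\Delta l=1$. We follow their text where the pseudocode has bookkeeping slips, and we take $\max\emptyset=-\infty$.

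The final search sees only trees of length exactly $L$, and this is not enough. Consider a triangle whose edges have (length, weight) equal to $(0,3)$, $(2,2)$ and $(1,0)$, with $L=2$. Its three trees have values $(3,2)$, $(1,3)$ and $(2,5)$. The algorithm starts at $(3,2)$, selects the replacement leading to $(1,3)$, and enters the final search. It returns weight 5, whereas the optimum is 3.

We make three repairs, of which the last two concern degenerate cases.

- **(a)** Add $B$ to the candidates of the final search.
- **(b)** Admit shortening replacements with $\Delta w=0$, and give them ratio $-\infty$.
- **(c)** Report infeasibility if $l(A)>L$ and no replacement shortens $A$.

**Theorem 3** *With repairs (b) and (c), Algorithm 1 of Yao and Guo solves CMST with lengths in $\{0,1\}$ in time $O(mn^2)$. With repairs (a)–(c), their Algorithm 2 solves CMST with lengths in $\{0,1,2\}$ in time $O(m^2n^2)$.*

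*Proof* We show by induction that their moves are moves of our Algorithm 1. Suppose this is so up to a tree $A$ with $l(A)>L$. If $A$ has no shorter neighbour, both procedures report infeasibility.

Otherwise, all prices $\rho(A,N)$ are nonnegative by Lemma 2. The ratio of a shortening replacement is $-1/\rho$, which increases with $\rho\ge0$ when $-1/0$ is read as $-\infty$. So a replacement attaining $r_1$ gives a valid choice of $B$ in line 4, and $r_1=-1/\mu$ for $\mu=\rho(A,B)$.

By Lemma 2, every replacement satisfies $\Delta w+\mu\Delta l\ge0$. When $\Delta w<0<\Delta l$, this forces $\mu>0$ and $\Delta l/\Delta w\le-1/\mu$. Hence $r_2\le r_1$, and the shortening replacement is selected. This completes the induction.

By Corollary 2, it remains to check the final search, which starts exactly when our line 5 returns. All its candidates are feasible. They include $B$ and every neighbour of $A$ or $B$ of length $L$, so the proof of Theorem 2 shows that one of them is optimal. The descent takes time $O(mn^2)$, and scanning the pairs of replacements in the final search takes time $O(m^2n^2)$. □

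## 6 Conclusion

For lengths in $\{0,1,2\}$, CMST is solved in time $O(mn^2)$ by a greedy descent and at most one final search among the neighbours of two trees. A Lagrange multiplier certifies the descent, and two symmetric exchanges certify the search. The correctness proof uses the graph only through Lemma 1, which holds for the bases of any matroid (Brualdi 1969), so it applies unchanged to matroid bases with these lengths. Lemma 3 depends on the fact that a replacement with odd change in length changes it by exactly one, and we make no claim for larger lengths.
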